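# The Variance Cost of Delay Robustness for a Scalar SDE – Hyperbolic PDE System under Linear Time-Invariant Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar linear Stochastic Differential Equation (SDE) actuated through a $2\times2$ hyperbolic Partial Differential Equation (PDE) whose round-trip reflection gain is below one. Measurements have a positive nominal latency, and stability must survive latency errors in $[-\varepsilon,\varepsilon]$. We determine, as $\varepsilon\to0$, how much this raises the least nominal stationary variance over all linear time-invariant controllers. If the state and the input of the SDE are measured with a common error, the cost is zero. With independent errors, it is an exact constant times $\varepsilon$ to leading order, and the constant is positive precisely when a certain open-loop gain exceeds $1/2$. For two natural arrangements that sense only the PDE, the cost is of order $\sqrt\varepsilon$ under a nondegeneracy condition. The sharp constants come from an extremal problem on slit domains, and low-pass filtering does not attain them when they are positive.

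## I. Introduction

Boundary feedback of hyperbolic PDEs can be destabilized by arbitrarily small delays [1]. Backstepping controllers are exposed to this effect because they cancel the reflection at the actuated boundary. For deterministic interconnections, the usual remedies are partial cancellation [2] and low-pass filtering [3]. Michiels, Bribiesca-Argomedo and Auriol [4] recently showed that a filter time constant proportional to the model mismatch is enough for stability.

In the presence of noise, one also needs to know what such remedies do to the variance. Velho, Auriol, Bonalli and Boussaada [5] obtained a lower bound $V_{\min}$ on the variance of an SDE actuated through a hyperbolic PDE. Their controllers cancel the reflection, and they left open the effect of robustification on the variance. Their sequel [6] approaches the bound under additional actuation assumptions and raises the question again.

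The delay margin literature supplies the geometry of the problem. Robustness to delays forces the complementary sensitivity to avoid frequency-dependent slits on the line $\operatorname{Re}z=1/2$ [7]. The associated high-frequency restriction is classical for Smith predictors [8], as is conformal mapping of slit domains for gain margins [9]. Bounds on the largest achievable delay margin appear in [7], [10]. These results concern stability and do not give the least variance compatible with a prescribed margin.

We answer the question of [5] for a scalar SDE with constant noise intensity and for linear time-invariant (LTI) controllers with finitely many sensors. The latencies lie within $\varepsilon$ of a nominal value $d>0$, and the variance is evaluated at that value. The contribution has three parts.

- When the SDE state and its input are measured, we find the exact first-order cost in $\varepsilon$. Additional PDE sensors cannot lower it, whereas synchronizing the sensors removes it.
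- When only PDE sensors are used, either including both traces at the SDE boundary or reduced to the trace at the actuator, the cost is of order $\sqrt\varepsilon$ in the nondegenerate case. For the sensor at the actuator we find the constant within a factor $2$, and exactly if that boundary does not reflect.
- Where the exact constant is known and positive, we show that a low-pass filter is strictly suboptimal. A filter with delayed echoes approaches the optimum.

Section II states the problem and Section III reduces it to model matching. Section IV introduces the extremal problem and states the main theorems. Section V proves the lower bounds, Section VI constructs the controllers, and Section VII gives examples.

## II. Problem formulation

### A. Notations

We write $\mathbb D$ for the unit disc and $\mathbb C_+$ for the open right half-plane. The Hardy spaces on $\mathbb C_+$ are $H^2$ and $H^\infty$, with $\|G\|^2=\frac1{2\pi}\int|G(i\omega)|^2d\omega$. Transfer functions are real on the real axis. For a function of $s$, the symbol $o(1)$ refers to $|s|\to\infty$ in $\overline{\mathbb C}_+$. The constant $C$ may change from line to line. We set
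$$\ell(z)\triangleq|z|^2-1-\log|z|^2\ge0,\qquad \ell_-(r)\triangleq\ell(\min(r,1)).$$

### B. Control system

The plant is that of [5], with a scalar state and constant diffusion:
$$\begin{cases}dX=(AX+Bv(t,0))\,dt+\sigma\,dW_t,\\ u_t+\lambda u_x=\eta^+(x)v,\qquad v_t-\mu v_x=\eta^-(x)u,\\ u(t,0)=qv(t,0)+MX,\qquad v(t,1)=\rho u(t,1)+V_{in}.\end{cases}\tag{1}$$
Here $x\in[0,1]$, $\lambda,\mu>0$, the functions $\eta^\pm$ are continuous, $B\sigma q\ne0$, and $\kappa\triangleq\rho q$ satisfies $|\kappa|<1$. Both subsystems may be unstable. Let $h\triangleq1/\mu$ and $\tau\triangleq1/\lambda+1/\mu$.

A *PDE sensor* returns one point value, $u(t,x_j)$ or $v(t,x_j)$, plus an optional term $\int_0^1(k_1u+k_2v)\,dx$ with $k_1,k_2\in L^2$. We study three configurations of measurements $y_j$:

- **(A)** $y_0=X$, $y_1=v(t,0)$, and any fixed finite set of further PDE sensors;
- **(B)** $u(t,0)$, $v(t,0)$, and any fixed finite set of further PDE sensors;
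- **(C)** the collocated measurement $u(t,1)$ alone.

Measurement $j$ reaches the actuator with latency $d+\theta_j$, where $d>0$ is known and $|\theta_j|\le\varepsilon<d$. A controller is any relation
$$Y(s)V_{in}=-\sum_jN_j(s)e^{-(d+\theta_j)s}y_j,\qquad Y,N_j\in H^\infty.\tag{2}$$
With suitable sensors, this class contains the stabilizing law of [5] and its filtered or partially cancelling versions. Equal errors $\theta_j$ model an uncertain actuator delay.

### C. Objective and approach overview

A controller is *$\varepsilon$-robust* if the loop is stable, in the sense of Section III-B, whenever $\max_j|\theta_j|\le\varepsilon$. Let $\mathcal V(\varepsilon)$ be the infimum, over these controllers, of the stationary variance of $X$ at $\theta=0$.

Let $\Phi$ be the $X$-component of the noise-free, uncontrolled solution of (1) with $X(0)=1$ and zero PDE data. Put $D=h+d$ in (A) and (B), and $D=\tau+d$ in (C). Define
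$$c\triangleq\Phi(D),\qquad V_D\triangleq\sigma^2\int_0^D\Phi(t)^2dt,\qquad \mathcal P(\varepsilon)\triangleq\mathcal V(\varepsilon)-V_D.$$
Thus $V_D$ is the variance accumulated before feedback can act. For $D=h$ it is the minimal variance of [5]. We compute the cost $\mathcal P(\varepsilon)$ in three steps.

1. We write the excess variance as an $H^2$ norm.
2. We bound this norm below by an integral of extremal problems, one for each rescaled frequency.
3. We assemble near-minimizers of these problems into one causal controller.

## III. Frequency-domain transformation

In the proofs we take $B=\sigma=1$. This amounts to replacing $M$ by $BM$ and dividing variances by $\sigma^2$. We write $w$ for the white noise input.

### A. Transfer functions

**Lemma 1.** *There are entire functions $p,p_1,a_j,b_j\in H^\infty$ such that*
$$e^{-hs}V_{in}=\Delta X-pw,\qquad e^{-hs}y_j=n_jX-a_jw,$$
*where $\Delta\triangleq(s-A)p+p_1$ and $n_j\triangleq(s-A)a_j+b_j$. Moreover,*
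$$p=1-\kappa e^{-\tau s}+o(1),\qquad m_j\triangleq pn_j-\Delta a_j\in e^{-hs}H^\infty.$$
*For a PDE sensor, $a_j=c_je^{-t_js}+o(1)$ with $c_j\in\{1,q\}$ and $t_j\ge0$. For $u(t,1)$, we have $a=qe^{-\tau s}+o(1)$ and $m=Me^{-\tau s}$. For $X$ and $v(t,0)$, the pair $(a,b)$ is $(0,e^{-hs})$ and $(e^{-hs},0)$, respectively.*

*Proof.* After a Laplace transform, $(u,v)^T(x)=e^{hsx}Z(x)S\,(v(0),X)^T$, where
$$Z_x=\begin{pmatrix}-\tau s&\eta^+/\lambda\\-\eta^-/\mu&0\end{pmatrix}Z,\qquad Z(0)=I,\qquad S=\begin{pmatrix}q&M\\1&0\end{pmatrix}.$$
Expand $Z$ by successive approximations in the off-diagonal terms. The term of order $k\ge1$ is the transform of a function supported in $[0,\tau x]$ and bounded by $C^k/(k-1)!$. By the Riemann–Lebesgue lemma, $Z(x)=\operatorname{diag}(e^{-\tau xs},1)+o(1)$. By Gronwall's lemma, $Z(x)$ and $Z(1)Z(x)^{-1}$ are uniformly bounded on $\overline{\mathbb C}_+$.

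Set $(p,p_1)=(-\rho,1)Z(1)S$. For a point value selected by the row $\mathbf e\in\{(1,0),(0,1)\}$, set $(a,b)=e^{-hs(1-x)}\mathbf eZ(x)S$. The two identities follow from $v(0)=(s-A)X-w$. Since $\det Z(x)=e^{-\tau xs}$,
$$m=pb-p_1a=-Me^{-(h+x/\lambda)s}\det\begin{pmatrix}(-\rho,1)Z(1)Z(x)^{-1}\\ \mathbf e\end{pmatrix}.$$
Integrating these formulas in $x$ treats the integral terms, which contribute $o(1)$ to $a$. ∎

In particular, $|p|$ is bounded below for large $|s|$ in $\overline{\mathbb C}_+$. Hence $p$ and $\Delta$ have finitely many zeros there.

### B. Stability of the closed loop

We use the coprime-factor notion of internal stability [11]. The loop is *stable* if
$$\chi_\theta\triangleq\Big(Y\Delta+\sum_je^{-(d+\theta_j)s}N_jn_j\Big)\Big/(s+1)$$
is invertible in $H^\infty$. Dividing (2) by $\chi_0$, we may assume $\chi_0=1$. Then
$$\chi_\theta=1+\sum_jT_j(e^{-\theta_js}-1),\qquad T_j\triangleq\frac{e^{-ds}N_jn_j}{s+1}.\tag{3}$$
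The nominal transfer function from $w$ to $X$ is
$$G=\Big(Yp+e^{-ds}\sum_jN_ja_j\Big)\Big/(s+1)\in H^2,$$
and the stationary variance is $\|G\|^2$. The transfer function to $v(t,0)$ is $-(Yp_1+e^{-ds}\sum_jN_jb_j)/(s+1)$. It also lies in $H^2$, so the PDE states have finite variance.

### C. A model-matching problem

Let $G_*(s)\triangleq\int_0^D\Phi(t)e^{-st}dt$ and $F\triangleq e^{Ds}(p-\Delta G_*)$.

**Lemma 2.** *We have $F=cp+o(1)$. For every stabilizing controller there is $R\in H^2$ such that $G=G_*+e^{-Ds}R$. The variance equals $V_D+\|R\|^2$, and*
$$\sum_jT_j\frac{m_j}{n_j}=p-\Delta G=e^{-Ds}(F-\Delta R).\tag{4}$$

*Proof.* The transform of $\Phi$ is $p/\Delta$. That of $\Phi'$ is $(Ap-p_1)/\Delta=O(1/|s|)$, so $e^{-\alpha t}\Phi'\in L^1$ for some $\alpha>0$. For $\operatorname{Re}s\ge\alpha$,
$$F=\frac\Delta s\Big(c+\int_0^\infty\Phi'(D+t)e^{-st}dt\Big).$$
For $0\le\operatorname{Re}s\le\alpha$, we have $sG_*=1-ce^{-Ds}+o(1)$. Both formulas give $F=cp+o(1)$.

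Since $\chi_0=1$,
$$p-\Delta G=e^{-ds}\sum_jN_jm_j/(s+1)\in e^{-Ds}H^\infty.$$
After division by $\Delta$, the Paley–Wiener theorem shows that the impulse response of $G$ equals $\Phi$ on $[0,D]$. The remaining claims follow. ∎

## IV. An extremal problem and the cost of robustness

### A. Slit domains

For an open set $\Omega\ni0$, let $\Psi(\Omega)$ be the infimum of
$$J(f)\triangleq\ell(f_1)+\sum_{k\ge2}|f_k|^2$$
over holomorphic maps $f(\zeta)=\sum_{k\ge1}f_k\zeta^k$ from $\mathbb D$ into $\Omega$. For the centered disc of radius $r$, Schwarz's lemma gives $\Psi=\ell_-(r)$.

For $\nu>0$ and $c\ne0$, let $\Omega^A_\nu$ be the component containing $0$ of
$$\{z:\ 1+cz(e^{-it}-1)\ne0\ \text{ for all }|t|\le\nu\}.$$
For $\nu<\pi$, this is the plane minus the two slits $c^{-1}\{\frac12+iy:|y|\ge\frac12\cot\frac\nu2\}$. For $\nu\ge\pi$, it is the half-plane $\operatorname{Re}(cz)<\frac12$. Let also
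$$\Omega_\nu^C\triangleq\mathbb C\setminus\{x\in\mathbb R:|x|\ge\nu^{-2}\}.$$
The distances from $0$ to the boundaries are
$$r^A_\nu=\big(2|c|\sin(\min(\nu,\pi)/2)\big)^{-1},\qquad r_\nu^C=\nu^{-2}.$$

**Lemma 3.** *Let $\Omega$ be one of these domains and let $r=\operatorname{dist}(0,\partial\Omega)$.*

*(i) There is a continuous function $\varphi$ on $\mathbb C$ with $\varphi(0)=\Psi(\Omega)$ such that every $f\in H^2(\mathbb D)$ with values in $\Omega$ satisfies*
$$\frac1{2\pi}\int_0^{2\pi}\ell(f(e^{i\phi}))\,d\phi\ge\varphi(f(0)).$$

*(ii) If $r\ge1$, then $\Psi(\Omega)=0$. If $r<1$, then $0<\Psi(\Omega)<\ell(r)$.*

*(iii) For $\Omega=\Omega_\nu^C$ and $r<1$, the value is given parametrically, with $\gamma\in(0,\pi)$ and $S_\gamma\triangleq\sin\gamma-\gamma\cos\gamma$, by*
$$r=\frac{\gamma-\sin\gamma}{\sqrt{\pi S_\gamma}},\qquad \Psi=\log\frac\pi{S_\gamma}-\frac{(1+\cos\gamma)(\gamma-\sin\gamma)}{S_\gamma}.$$

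The proof is in Appendix A. Define the finite constants
$$I_A\triangleq\frac1\pi\int_0^\infty\Psi(\Omega^A_\nu)\frac{d\nu}{\nu^2},\qquad I_C\triangleq\frac1\pi\int_0^\infty\Psi(\Omega^C_\nu)\frac{d\nu}{\nu^2},$$
with $I_A=0$ if $c=0$. The constant $I_A$ depends only on $|c|$. By (ii), it is positive if and only if $|c|>1/2$. The constant $I_C$ is universal. Quadrature of (iii) gives $I_C\approx0.76$, a value not used in the proofs.

### B. Main results

**Theorem 4.** *In configuration (A), as $\varepsilon\to0$,*
$$\mathcal P(\varepsilon)=\sigma^2c^2I_A\,\varepsilon+o(\varepsilon).$$
*If $|c|<1/2$, then $\mathcal P(\varepsilon)=0$ for all small $\varepsilon$. The cost also vanishes for small $\varepsilon$, whatever the value of $c$, if stability is required only when $\theta_0=\theta_1$.*

**Theorem 5.** *Assume $Mc\ne0$. In configuration (B), $\mathcal P(\varepsilon)/\sqrt\varepsilon$ stays between two positive constants as $\varepsilon\to0$. In configuration (C), with $\delta\triangleq\sqrt{\varepsilon|cq/(BM)|}$ and $\varepsilon\to0$,*
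$$\frac{16}{5\pi\sqrt2}\le\liminf\frac{\mathcal P(\varepsilon)}{\sigma^2c^2\delta}\le\limsup\frac{\mathcal P(\varepsilon)}{\sigma^2c^2\delta}\le\frac{16\sqrt{1+|\rho q|}}{5\pi}.$$
*If in addition $\rho=0$, the limit exists and equals $I_C$.*

In (B), the sensors determine $X$ exactly, since $MX=u(t,0)-qv(t,0)$. The same nominal information can therefore lead to a cost of order $0$, $\varepsilon$ or $\sqrt\varepsilon$, depending on which signals share a latency.

From now on, $\delta=\varepsilon$ in (A), and $\delta$ is as in Theorem 5 in (C). We drop the labels $A$ and $C$ when an argument covers both cases.

## V. Lower bounds on the variance

### A. Two inequalities

The first inequality limits the gain through each sensor separately.

**Lemma 6.** *There is $L_0$, depending only on $d$, such that every $\varepsilon$-robust controller satisfies*
$$|T_j(s)|\le\Big|1+\frac1{\varepsilon s}\Big|\qquad\text{for }\operatorname{Re}s\ge L_0\text{ and all }j.$$

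*Proof.* Let $T=T_j$ and $\xi=\varepsilon s/(1+\varepsilon s)$. For $0\le\theta\le\varepsilon$, the function $\Pi_\theta=1+T(e^{-\theta s}-1)$ is invertible in $H^\infty$. Thus $\log|\Pi_\theta|$ is the Poisson integral of its boundary values.

For any $z\in\mathbb C$, the proportion of $\theta\in[0,\varepsilon]$ with $|e^{-i\omega\theta}-z|<r$ is at most $Cr/\min(1,\varepsilon|\omega|)$. Taking $z=1-1/T(i\omega)$ gives
$$\frac1\varepsilon\int_0^\varepsilon\log|\Pi_\theta(i\omega)|\,d\theta\ge\log|\xi T|(i\omega)-\log C_0,$$
with an absolute constant $C_0\ge1$. Take Poisson integrals. Since $e^{ds}\xi T\in H^\infty$ and $|e^{-\theta s}-1|\le3|\xi|$ on $\mathbb C_+$, we obtain
$$e^{d\operatorname{Re}s}|\xi T|\le C_0(1+3|\xi T|).$$
The claim holds with $L_0=d^{-1}\log(4C_0)$. ∎

The second inequality is a localized form of the complementary sensitivity integral [12].

**Lemma 7.** *Let $c\ne0$, $L>1$ and $g\triangleq1-(s-L^2)R/c$. Let $U$ be the Poisson integral of $|g(i\omega)|^2$, and put $\mathcal E\triangleq U-1-\log|g|^2$. Then $\mathcal E\ge\max\{\ell(g),\ell(\sqrt U)\}$ and, for every $\delta>0$,*
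$$\frac{\|R\|^2}{c^2\delta}\ge\frac{1-1/L}{2\pi}\int_{\mathbb R}\frac{\mathcal E(L+i\nu/\delta)}{\nu^2+\delta^2(L^2-L)^2}\,d\nu.\tag{5}$$

*Proof.* Since $g/(s+1)\in H^2$, the function $g$ is the Poisson integral of its boundary values and $|g|^2\le U$. This gives the first claim.

Since $g(L^2)=1$, the number $\mathcal E(L^2)$ is the Poisson integral of $|g-1|^2$ at $L^2$, which equals $2L^2\|R\|^2/c^2$. The function $\mathcal E$ is nonnegative and superharmonic. Hence $\mathcal E(L^2)$ dominates the Poisson integral of $\mathcal E$ over the line $\operatorname{Re}s=L$. The substitution $\omega=\nu/\delta$ gives (5). ∎

In terms of $g$, identity (4) reads
$$\sum_jT_j\frac{m_j}{n_j}=e^{-Ds}\big[c(p+o(1))g+o(1)\big],\tag{6}$$
where the error terms do not depend on the controller. By Lemma 1, $m_0/n_0=p$ for the sensor $X$. For every PDE sensor, $m_j/n_j=O(1/|s|)$ at infinity in each vertical strip.

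### B. Proof of the lower bounds in Theorems 4 and 5

Lemma 2 gives $\mathcal P\ge0$, so we may assume $c\ne0$. Take any sequence $\varepsilon\to0$ and any corresponding $\varepsilon$-robust controllers.

*Configuration (B).* Fix $L>\max(L_0,1)$ and put $\delta=\sqrt\varepsilon$. Lemma 6 and (6) give $\limsup|g(L+i\nu/\delta)|\le C\nu^{-2}$ for each $\nu\ne0$, with $C$ independent of $\nu$. Therefore
$$\liminf\mathcal E(L+i\nu/\delta)\ge\ell_-(C\nu^{-2}).$$
Fatou's lemma in (5) yields $\liminf\|R\|^2/\sqrt\varepsilon>0$.

*Configurations (A) and (C).* For integers $L\ge2$, set $e_L(\nu)\triangleq\liminf_{\varepsilon\to0}\mathcal E(L+i\nu/\delta)$. Two applications of Fatou's lemma give
$$\liminf_{\varepsilon\to0}\frac{\|R\|^2}{c^2\delta}\ge\frac1{2\pi}\int_{\mathbb R}\liminf_{L\to\infty}e_L(\nu)\,\frac{d\nu}{\nu^2}.\tag{7}$$

**Step 1: compactness.** Fix $\nu\ne0$ and $L$ with $e_L(\nu)<\infty$, and pass to a subsequence realizing this lower limit. By Lemma 7, $U(L+i\nu/\delta)$ is bounded. By Harnack's and Montel's theorems, the translates of $U$ and $g$ by $i\nu/\delta$ converge locally uniformly on $\mathbb C_+$ along a further subsequence. Their limits satisfy
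$$|g_\infty|^2\le U_\infty,\qquad e_L(\nu)=U_\infty(L)-1-\log|g_\infty(L)|^2\ge\ell(g_\infty(L)).\tag{8}$$
Harnack's inequality also gives $g_\infty(x)=O(\sqrt x)$ as $x\to+\infty$. We may assume that $e^{-iD\nu/\delta}\to z_1$ and $e^{-i\tau\nu/\delta}\to z_2$. Put
$$f=z_1e^{-Ds}g_\infty\ \text{ in (A)},\qquad f=z_1e^{-Ds}(1-\kappa z_2e^{-\tau s})g_\infty\ \text{ in (C)}.$$

**Step 2: $f$ maps $\mathbb C_+$ into $\Omega_{|\nu|}$.** In (A), Lemma 6 and (6) show that the translates of $T_0$ converge to $cf$ on $\operatorname{Re}s>L_0$. By (3), $T_0$ omits the values $1/(1-e^{-t\varepsilon s})$ for $0<t\le1$. For two small distinct values of $t$, the translates of these functions converge to distinct finite constants. After an affine normalization, Montel's theorem on omitted values shows that the translates of $T_0$ form a normal family. They therefore converge to $cf$ on all of $\mathbb C_+$.

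Taking $\theta_0=t\varepsilon$ with $|t|\le1$ and all other errors zero, the translates of $\chi_\theta$ converge to $1+cf(e^{-it\nu}-1)$.

In (C), identity (6) and $n/m=s(q+o(1))/M$ in vertical strips show directly that the translates of $\chi_{t\varepsilon}$ converge to $1\pm t\nu^2f$.

Each of these limits tends to $1$ along the positive real axis. By Hurwitz's theorem they have no zeros. Since the range of $f$ is connected and has $0$ in its closure, it lies in $\Omega_{|\nu|}$.

**Step 3: the sharp bound.** Consider (A), or (C) with $\rho=0$. Then $|f|=|g_\infty|$ on the imaginary axis, and $|f|^2\le U_\infty$ in $\mathbb C_+$. By (8) and Jensen's inequality, $e_L(\nu)$ dominates the Poisson integral of $\ell(f)$ at $L$. Lemma 3(i), transferred to $\mathbb C_+$, gives
$$e_L(\nu)\ge\varphi(f(L)).$$
If $e_L(\nu)$ stays bounded along a sequence $L\to\infty$, so does $g_\infty(L)$ by (8). Then $f(L)\to0$. Hence $\liminf_Le_L(\nu)\ge\varphi(0)=\Psi(\Omega_{|\nu|})$, and (7) gives the constants $I_A$ and $I_C$.

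**Step 4: arbitrary $\rho$ in (C).** The map $\zeta\mapsto2\nu^{-2}\zeta/(1+\zeta^2)$ is conformal from $\mathbb D$ onto $\Omega^C_{|\nu|}$. Thus $f=2\nu^{-2}k/(1+k^2)$, where $k$ is holomorphic, $|k|<1$ and $k(x)=O(\sqrt xe^{-Dx})$. The Phragmén–Lindelöf principle gives $|k(s)|\le e^{-D\operatorname{Re}s}$. Consequently,
$$|g_\infty(L)|\le\frac{2\nu^{-2}}{(1-e^{-2DL})(1-e^{-\tau L})}.$$
By (8), $\liminf_Le_L(\nu)\ge\ell_-(2\nu^{-2})$. We conclude from (7) and
$$\frac1\pi\int_0^\infty\ell_-(a\nu^{-2})\frac{d\nu}{\nu^2}=\frac{16}{5\pi\sqrt a},\qquad a>0.\tag{9}$$
This completes the proof of the lower bounds. ∎

## VI. Minimization of the variance through robust controllers

### A. Filters with echoes

**Lemma 8.** *Let $(\Omega_\nu)_{\nu>0}$ be a decreasing family of open sets, symmetric about the real axis. Assume that $\Omega_\nu\supset\overline{\mathbb D}$ for small $\nu$ and $\Omega_\nu\supset\nu^{-3}\overline{\mathbb D}$ for large $\nu$.*

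*For each $\eta>0$, there are finitely many transfer functions $\beta_k$, $k\ge1$, holomorphic in $\mathbb C_+$ and near $0$, and continuous on $\overline{\mathbb C}_+$, with the following properties.*

1. *We have $\beta_1(0)=1$ and $\beta_k(0)=0$ for $k\ge2$. For some $t_0$, $|\beta_k(s)|\le Ce^{(k-1)t_0\operatorname{Re}s}|1+s|^{-3}$ on $\overline{\mathbb C}_+$.*
2. *For $\nu\ne0$ and $|\zeta|=1$, the value $P(\nu,\zeta)\triangleq\sum_k\beta_k(i\nu)\zeta^k$ lies in $\Omega_{|\nu|}$.*
3. *We have*
$$\frac1{2\pi}\int_{\mathbb R}\Big(|1-\beta_1(i\nu)|^2+\sum_{k\ge2}|\beta_k(i\nu)|^2\Big)\frac{d\nu}{\nu^2}\le\frac1\pi\int_0^\infty\Psi(\Omega_\nu)\frac{d\nu}{\nu^2}+\eta.\tag{10}$$

*If the $\Omega_\nu$ are centered discs, $\beta_1$ alone suffices.*

The proof is in Appendix B. We use the filters
$$Q(s)=\sum_k\beta_k(\delta s)e^{-(k-1)Ds}\qquad\text{or}\qquad Q(s)=(1+\delta s)^{-3},\tag{11}$$
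and call the second one *elementary*. For small $\delta$, both satisfy $|Q|\le C|1+\delta s|^{-3}$ on $\overline{\mathbb C}_+$, so they are causal. Both are also holomorphic and uniformly bounded on any fixed disc of $\mathbb C$.

### B. Realization as a feedback

Choose a real rational function $E_u=O(|s|^{-4})$ with the same principal parts as $F/\Delta$ in $\overline{\mathbb C}_+$ and with its other poles at $-1$. Then $E\triangleq F/\Delta-E_u$ is holomorphic on $\overline{\mathbb C}_+$, and $E=(c+o(1))/s$. Set
$$R=E(1-Q),\qquad G=G_*+e^{-Ds}R.\tag{12}$$
Uniformly in small $\delta$,
$$\Xi\triangleq F-\Delta R=\Delta EQ+\Delta E_u=(cp+o(1))Q+O(|s|^{-3}).\tag{13}$$

For the elementary filter, $\|R\|^2=O(\delta)$. For the other filter, substitute $\omega=\nu/\delta$ in $\|R\|^2$. The factor $|\omega E(i\omega)|^2$ converges boundedly to $c^2$, and the cross terms between echoes vanish by the Riemann–Lebesgue lemma. Thus $\|R\|^2/\delta$ converges to $c^2$ times the left side of (10).

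*Realization in (A).* Let $p$ have $k$ zeros in $\overline{\mathbb C}_+$, counted with multiplicity. By Hermite interpolation, choose $N_1$ to be a real polynomial of degree less than $k$ divided by $(s+1)^{k+1}$, such that
$$Y=\big((s+1)G-e^{-Ds}N_1\big)/p$$
is holomorphic on $\overline{\mathbb C}_+$. Take $N_1=0$ if $k=0$. The interpolation data are bounded uniformly in $\delta$, so $|N_1|\le C|s+1|^{-2}$. Set $N_j=0$ for $j\ge2$, and
$$N_0=e^{Ds}(s+1-Y\Delta)-(s-A)N_1=\big((s+1)\Xi+p_1N_1\big)/p.$$
The first expression shows that $N_0$ is holomorphic and locally bounded, uniformly in $\delta$. The second shows that $N_0\in H^\infty$. Also $Y\in H^\infty$, because $(s+1)G$ is bounded.

This controller has $\chi_0=1$ and realizes $G$. The functions $T_j$ are uniformly bounded and satisfy, uniformly in $\delta$,
$$T_0=e^{-Ds}(cQ+o(1)),\qquad T_1=e^{-Ds}O(|s|^{-2}).\tag{14}$$

*Realization in (C).* Set
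$$N=\frac{(s+1)\Xi}M,\qquad Y=\frac{s+1-e^{-ds}Nn}{\Delta}=\frac{(s+1)(nG-a)}m.$$
The last equality follows from $m=pn-\Delta a$. Since $m=Me^{-\tau s}$ has no zeros, $Y$ is holomorphic. Its first expression shows that it is bounded. Again $\chi_0=1$ and $G$ is realized, with $T=e^{-ds}n\Xi/M$.

### C. Proof of the upper bounds in Theorems 4 and 5

For each of these controllers, $\chi_\theta\to1$ at infinity in $\overline{\mathbb C}_+$, uniformly in $\theta$. By the argument principle and a homotopy to $\theta=0$, it suffices to exclude zeros on the imaginary axis. On any fixed interval $|\omega|\le\omega_0$, we have $\chi_\theta(i\omega)=1+O(\varepsilon)$ uniformly in $\delta$. Only large frequencies remain to be checked. Write $\nu=\delta\omega$ and $\zeta=e^{-i\omega D}$.

*Configuration (A), with $c\ne0$.* Apply Lemma 8 to $\Omega_\nu^A$. By (14),
$$\chi_\theta(i\omega)=1+cP(\nu,\zeta)(e^{-it}-1)+o(1),\qquad t=\omega\theta_0,\quad|t|\le|\nu|.$$
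The main term is continuous in $(\nu,\zeta,t)$, never vanishes, and tends to $1$ as $|\nu|\to\infty$. It is therefore bounded away from zero. Choosing first $\omega_0$ large and then $\varepsilon$ small proves robustness. Letting $\eta\to0$ in (10) gives the constant $I_A$.

*The case $|c|<1/2$.* With the elementary filter, $|\chi_\theta-1|\le2|c|+o(1)$. Hence the controllers have a margin $\varepsilon_0>0$ independent of $\delta$. Letting $\delta\to0$ with $\varepsilon\le\varepsilon_0$ fixed gives $\mathcal P(\varepsilon)=0$.

*Synchronized sensors.* We use the classical two-degree-of-freedom idea. Fix one controller with an elementary filter. It has a positive margin, because its $T_j$ vanish at infinity. Let $R^0$ be its remainder, and let $R$ correspond to any other elementary filter. Add
$$(s+1)(R-R^0)\,\big(-(s-A),\,1\big)\in(H^\infty)^2$$
to $(N_0,N_1)$. This leaves $\chi_\theta$ unchanged when $\theta_0=\theta_1$, and changes the remainder to $R$. Since $\|R\|$ can be arbitrarily small, the cost is zero.

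*Configuration (B).* Take the controller of (A) with the elementary filter, and substitute $X=(u(t,0)-qv(t,0))/M$. The resulting functions satisfy $|T_j|\le C(|s+1||Q|+|s+1|^{-2})$. Hence
$$|\chi_\theta(i\omega)-1|\le\varepsilon|\omega|\sum_j|T_j(i\omega)|\le C\varepsilon/\delta^2.$$
Taking $\delta$ to be a large fixed multiple of $\sqrt\varepsilon$ gives robustness and $\|R\|^2=O(\sqrt\varepsilon)$.

*Configuration (C).* We have $e^{-i\omega\theta}-1=-i\omega\theta(1+O(\delta|\nu|))$, and $(1+|\nu|)^3P$ is bounded. Thus (13) gives
$$\chi_\theta(i\omega)=1\pm\frac\theta\varepsilon\,\nu^2P(\nu,\zeta)(1-\kappa e^{-i\omega\tau})+o(1)+O(\delta).$$
If $\rho=0$, apply Lemma 8 to $\Omega^C_\nu$. For general $\rho$, apply it to the discs of radius $\nu^{-2}/(1+|\kappa|)$. In both cases the main term is bounded away from zero, by the same compactness argument as in (A). Equations (10) and (9) give the stated constants. This completes the proofs of Theorems 4 and 5. ∎

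### D. The loss due to low-pass filtering

Call (12) a *low-pass design* if $Q(s)=\beta_1(\delta s)$ for a fixed $\beta_1$ with the regularity and property 1 of Lemma 8.

**Proposition 9.** *Consider (A) with $|c|>1/2$, or (C) with $Mc\ne0$ and $\rho=0$. Over low-pass designs that are $\varepsilon$-robust for all small $\varepsilon$, the infimum of $\lim\|R\|^2/(c^2\delta)$ is*
$$\frac1\pi\int_0^\infty\ell_-(r_\nu)\frac{d\nu}{\nu^2}.$$
*This is strictly larger than $I_A$ or $I_C$, respectively. In (C) it equals $16/(5\pi)\approx1.02$.*

*Proof.* For such a design, the limit $g_\infty$ in Section V-B is the constant $\beta_1(i\nu)$. The range of $f$ is then a punctured disc, so Step 2 gives $|\beta_1(i\nu)|\le r_{|\nu|}$. Equations (7) and (8) give the lower bound. Lemma 8, applied to the discs $r_\nu\mathbb D\subset\Omega_\nu$, gives the upper bound. Strictness follows from Lemma 3(ii), and the value in (C) from (9). ∎

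## VII. Examples

If $\eta^\pm=0$ and $d\le1/\lambda$, then $c=e^{A(h+d)}$ in configuration (A). The first-order cost is positive exactly when $A(h+d)>-\log2$. It can therefore be positive for a stable plant.

The example of [5] has $A=\sigma=0.6$, $B=M=\rho=\lambda=1$, $\mu=2$, $\eta^\pm=0.3$ and $q=0.25$. All couplings are nonnegative, so $\Phi(t)\ge e^{0.6t}$. In (A), $c\ge e^{0.3}>1/2$, and the cost is of exact order $\varepsilon$ for every $d>0$. In (C), $c\ge e^{0.9}$, and Theorem 5 gives $\mathcal P(\varepsilon)\ge1.2\sqrt\varepsilon$ for all small $\varepsilon$.

## VIII. Conclusion

For a scalar SDE under LTI feedback, the variance cost of a small delay margin depends on the sensing arrangement. It vanishes for synchronized measurements of the SDE state and input. It is linear above the threshold $|c|=1/2$ when their latencies are independent. It follows a square-root law in the two configurations with PDE sensors only, provided $Mc\ne0$. We have not determined the exact constant in (B), or in (C) with $\rho\ne0$. Vector SDEs and uncertain transport velocities also remain to be treated.

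## References

[1] H. Logemann, R. Rebarber, G. Weiss, "Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop," *SIAM J. Control Optim.*, 34, 1996.

[2] J. Auriol, F. Bribiesca-Argomedo, D. Bou Saba, M. Di Loreto, F. Di Meglio, "Delay-robust stabilization of a hyperbolic PDE–ODE system," *Automatica*, 95, 2018.

[3] J. Auriol, F. Bribiesca-Argomedo, F. Di Meglio, "Robustification of stabilizing controllers for ODE–PDE–ODE systems: a filtering approach," *Automatica*, 147, 2023.

[4] W. Michiels, F. Bribiesca-Argomedo, J. Auriol, "On hyperbolic PDEs, filtered feedback control laws, and fractal-like stability crossing curves," arXiv:2603.20877, 2026.

[5] G. Velho, J. Auriol, R. Bonalli, I. Boussaada, "Stabilization and optimal control of interconnected SDE – scalar PDE system," arXiv:2405.08600, 2024.

[6] G. Velho, J. Auriol, I. Boussaada, R. Bonalli, "Stabilization and optimal control of an interconnected $n+m$ hetero-directional hyperbolic PDE–SDE system," arXiv:2502.06315, 2025.

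[7] A. Ringh, J. Karlsson, A. Lindquist, "An analytic interpolation approach to stability margins with emphasis on time delay," arXiv:1912.08734, 2019.

[8] Z. Palmor, "Stability properties of Smith dead-time compensator controllers," *Int. J. Control*, 32, 1980.

[9] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, 32, 1980.

[10] R. H. Middleton, D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Automat. Control*, 52, 2007.

[11] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*, MIT Press, 1985.

[12] R. H. Middleton, "Trade-offs in linear control system design," *Automatica*, 27, 1991.

[13] E. A. Poletsky, "Plurisubharmonic functions as solutions of variational problems," *Proc. Sympos. Pure Math.*, 52, 1991.

[14] B. Gustafsson, M. Sakai, "Properties of some balayage operators, with applications to quadrature domains and moving boundary problems," *Nonlinear Anal.*, 22, 1994.

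[15] J. Heinonen, T. Kilpeläinen, O. Martio, *Nonlinear Potential Theory of Degenerate Elliptic Equations*, Oxford University Press, 1993.

## Appendix A – Proof of Lemma 3

The duality between analytic discs and subharmonic envelopes is due to Poletsky [13]. Here we also need the extremal disc to be univalent. We obtain this by a reflection argument of the kind used for quadrature domains [14].

We use the following classical fact [15, Chs. 8–9]. On a bounded domain that is regular for the Dirichlet problem, the largest subharmonic minorant of an obstacle continuous on the closure is itself continuous on the closure. It equals the obstacle on the boundary and is harmonic wherever it lies strictly below the obstacle.

**First part: the envelope.** After a rotation in case (C), $\Omega$ has the property
$$x+iy\in\Omega,\quad|y'|\le|y|\quad\Longrightarrow\quad x+iy'\in\Omega.\tag{15}$$
Thus $\Omega\cap\mathbb D$ is simply connected, and hence regular. Let $\varphi$ be the largest subharmonic minorant of $\ell$ on this set. Every such minorant is bounded by $\ell(r_0)$ on a small disc $|z|\le r_0$. We may therefore truncate the singularity of $\ell$ and apply the fact above.

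Extend $\varphi$ by $\ell$ to the rest of $\mathbb C$. Then $\varphi$ is continuous, $0\le\varphi\le\ell$, and $\varphi\le C+|z|^2$. It is subharmonic in $\Omega$, because it vanishes on the unit circle and $\ell$ is subharmonic outside it.

For $f$ as in (i), apply the sub-mean inequality to $\varphi\circ f$ on circles of radius tending to $1$. Convergence of $f$ in $L^2$, the quadratic bound on $\varphi$, and $\varphi\le\ell$ give the inequality in (i). If $f(0)=0$, Jensen's inequality shows that $J(f)$ dominates the boundary mean of $\ell(f)$. Hence $\Psi(\Omega)\ge\varphi(0)$.

**Second part: a univalent minimizer.** Put $\Gamma=\ell-\varphi$ and $O=\{\Gamma>0\}$, a bounded open subset of $\Omega$ containing $0$. The function $\Gamma-|z|^2$ is superharmonic in $\Omega$ and harmonic in $O\setminus\{0\}$.

Fix $t>0$, write $z^*=\bar z+2it$, and consider the bounded open set
$$\{z:\ \operatorname{Im}z>t,\ \Gamma(z)>\Gamma(z^*)\}.$$
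On this set $z\in O\setminus\{0\}$, and $z^*\in\Omega$ by (15). Since $|z|^2-|z^*|^2$ is affine, $\Gamma(z)-\Gamma(z^*)$ is subharmonic there. It is positive and vanishes on the boundary, so the set is empty. The same argument applies below the real axis.

It follows that $O$ satisfies (15). Its component $O_0$ containing $0$ is therefore simply connected.

Let $f:\mathbb D\to O_0$ be a Riemann map with $f(0)=0$. Its boundary values lie in $\{\varphi=\ell\}$. The function $\varphi\circ f$ is bounded and harmonic, and $f(\zeta)/\zeta$ is bounded above and away from zero. Consequently,
$$\varphi(0)=\frac1{2\pi}\int_0^{2\pi}\ell(f(e^{i\phi}))\,d\phi=J(f).$$
This proves (i) and shows that the infimum is attained.

**Third part: proof of (ii).** The equality $J(f)=0$ holds only for rotations. Since the infimum is attained, $\Psi=0$ exactly when $r\ge1$.

For $r<1$, the map $r\zeta$ gives $\Psi\le\ell(r)$. If equality held, the maximum principle would force $\varphi=\ell(r)$ on $|z|\le r$. But $\varphi<\ell(r)$ for $r<|z|<1$. At a point of $\Omega$ with $|z|=r$, the function $\varphi$ would then have a local maximum without being locally constant, which is impossible.

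**Fourth part: proof of (iii).** Return to the real slits. By symmetry, the univalent minimizer with $f_1>0$ has real coefficients. Thus $y(\phi)\triangleq\operatorname{Im}f(e^{i\phi})\ge0$ on $(0,\pi)$, and
$$f_1=\frac2\pi\int_0^\pi y\sin\phi\,d\phi,\qquad J(f)=\frac2\pi\int_0^\pi y^2d\phi-1-2\log f_1.$$
For $0<x<1$,
$$\frac{f(x)-f(-x)}2=\frac2\pi\int_0^\pi y(\phi)\,\frac{x(1+x^2)\sin\phi}{(1-x^2)^2+4x^2\sin^2\phi}\,d\phi.$$
The kernel is less than $1/(2\sin\phi)$ and converges to it as $x\to1$. Since $|f(\pm x)|<r$, Fatou's lemma gives
$$\frac1\pi\int_0^\pi\frac{y}{\sin\phi}\,d\phi\le r.\tag{16}$$
Conversely, let $y\ge0$ be a nonzero $L^2$ function that is symmetric about $\pi/2$ and satisfies (16). It defines an odd map that is real only on $(-1,1)$, where its modulus is below $r$. Such a map is admissible.

The functional $J$ is strictly convex in $y$. Its Lagrange conditions under $y\ge0$ and (16) are satisfied by
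$$y=a\Big(\sin\phi-\frac{\cos^2(\gamma/2)}{\sin\phi}\Big)_+,$$
provided $af_1=1$ and equality holds in (16). Direct integration gives
$$f_1=aS_\gamma/\pi,\qquad r=a(\gamma-\sin\gamma)/\pi,\qquad \frac2\pi\int_0^\pi y^2d\phi=1-(1+\cos\gamma)ar.$$
Thus $a^2=\pi/S_\gamma$, which yields the formulas in (iii). Every $r\in(0,1)$ occurs, since $r$ tends to $0$ and $1$ at the two ends of the interval $0<\gamma<\pi$. ∎

## Appendix B – Proof of Lemma 8

**First part: a path of near-minimizers.** By dilation, truncation and rotation, $\Psi(\Omega)$ is also the infimum of $J$ over polynomials with $f(0)=0$, $f_1>0$ and $f(\overline{\mathbb D})\subset\Omega$. Any two such polynomials are joined by a Lipschitz path of such polynomials of bounded degree. Indeed, shrink both by $f(\zeta)\mapsto f(t\zeta)$ until their ranges lie in a centered disc inside $\Omega$, and then interpolate linearly.

Choose $0<\nu_0<\dots<\nu_n$ with $\overline{\mathbb D}\subset\Omega_{\nu_0}$. Define $f^\nu$ as follows:

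- $f^\nu=\zeta$ on $[0,\nu_0]$;
- $f^\nu$ is a polynomial near-minimizer for $\Omega_{\nu_j}$ on $(\nu_{j-1},\nu_j]$;
- $f^\nu=\frac12(1+\nu^2)^{-3/2}\zeta$ for $\nu>\nu_n$.

Remove the jump at each $\nu_j$ by running through a connecting path for $\Omega_{\nu_j}$ on a short interval to its left.

The function $\Psi(\Omega_\nu)$ is nondecreasing and is $O(\log\nu)$ at infinity. Taking $\nu_n$ large, the partition fine and the connecting intervals short, we obtain
$$\frac1\pi\int_0^\infty J(f^\nu)\frac{d\nu}{\nu^2}\le\frac1\pi\int_0^\infty\Psi(\Omega_\nu)\frac{d\nu}{\nu^2}+\frac\eta2.\tag{17}$$
The distance from $f^\nu(\overline{\mathbb D})$ to the complement of $\Omega_\nu$ is at least $C^{-1}(1+\nu)^{-3}$. Extend the coefficients to negative frequencies by $f_k^{-\nu}=\overline{f_k^\nu}$.

**Second part: the first coefficient.** Let $\beta_1$ be the outer function with $|\beta_1(i\nu)|=f_1^\nu$ that is positive on $(0,\infty)$. It has the form $\frac12(1+s)^{-3}e^{\mathcal H(s)}$, where $\mathcal H$ is the Herglotz integral of a compactly supported, even Lipschitz function. It is therefore continuous on $\overline{\mathbb C}_+$ and has the required decay. Its boundary modulus equals $1$ near $0$, so it extends holomorphically there by reflection, with $\beta_1(0)=1$.

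The function $(1-\beta_1+\log\beta_1)/s^2$ is holomorphic in $\mathbb C_+$ and at $0$, and is $O(|s|^{-2}\log|s|)$ at infinity. Its integral over the imaginary axis vanishes. Taking real parts gives
$$\int_{\mathbb R}|1-\beta_1(i\nu)|^2\frac{d\nu}{\nu^2}=\int_{\mathbb R}\ell(f_1^\nu)\frac{d\nu}{\nu^2}.\tag{18}$$

**Third part: the echoes.** Put $z_\nu=\beta_1(i\nu)/f_1^\nu$, which has modulus one, and $\tilde\beta_k(\nu)=f_k^\nu z_\nu^k$ for $k\ge2$. Then
$$\beta_1(i\nu)\zeta+\sum_{k\ge2}\tilde\beta_k(\nu)\zeta^k=f^\nu(z_\nu\zeta).$$
Each $\tilde\beta_k$ is continuous and compactly supported away from $0$. Convolve $\tilde\beta_k/(i\nu)$ with a real, even Schwartz approximate identity whose Fourier transform has compact support, and multiply back by $i\nu$. By the Paley–Wiener theorem, the result extends to an entire function $\beta_k$ satisfying property 1.

The error on the imaginary axis is at most $\eta'|\nu|(1+|\nu|)^{-4}$, with $\eta'$ as small as we wish. The distance estimate in the first part then gives property 2. Equations (17) and (18) give property 3. For centered discs, all the polynomials can be taken linear, so no echoes are needed. ∎
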